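# The Clarke Coderivative of the Frontier Map in Nonconvex Multi-objective Optimal Control: An Exact Formula on an Open Dense Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the frontier map of a multi-objective parametric optimal control problem with a nonlinear state equation. The data are of class $C^2$ and satisfy growth conditions, and the running costs are strongly convex in the control. The control is free, or is confined pointwise to a convex set given by finitely many $C^2$ inequalities satisfying the constant rank condition. We prove that a relatively open dense part of the graph of the frontier map is a $C^1$ manifold. On this part the Clarke, Mordukhovich and Fréchet coderivatives coincide and are given exactly by the adjoint system, for every weight vector. None of the regularity or selection hypotheses in the theorem of Toan and Thuy is assumed, and the fronts may have any dimension. For a general compact convex control set, the formula can fail at every point of a nonempty open part of the graph.

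**Keywords** Multi-objective parametric optimal control · Frontier map · Clarke coderivative · Clarke tangent cone · Adjoint equation

**Mathematics Subject Classification** 49J53 · 49K40 · 90C29 · 90C31

## 1 Introduction

Control problems in engineering and economics often involve competing costs, such as fuel consumption and tracking error. The optimal value is then replaced by a Pareto front. The frontier map assigns this front to each value of the parameters, and its coderivatives describe how the front reacts to perturbations.

Toan and Thuy treated linear state equations in [20]. For nonlinear state equations they expressed the Clarke coderivative of the frontier map through an adjoint system, for strictly positive weights [21, Theorem 4.1]. Their theorem assumes an epi-Lipschitzian control set, a qualification condition, the domination property and an upper Lipschitzian selection. Its necessity part requires three further regularity hypotheses on set-valued maps. Its sufficiency part requires three more, and a second selection. Most of these hypotheses concern maps that are not known in advance. The first one also excludes pointwise control constraints.

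Sensitivity of frontier maps has been studied through tangent cones since Tanino [19]; see [3] for recent second-order results. Coderivatives were used in [6, 12, 23], in the convex case in [2], and for discrete-time control in [22]. Manifold structure of Pareto sets is known in finite dimensions under rank or genericity assumptions [8, 10, 11, 14]. For a single cost, smoothness of the value function on an open dense set is known for several classes of control problems [1, 4, 5, 18]. We have found no corresponding result for the frontier map of an arbitrary smooth problem with several costs, where the fronts can have dimension smaller than expected and the multipliers need not be unique.

In this paper we remove the hypotheses of [21] listed above outside a nowhere dense subset of the graph. We assume $C^2$ data with growth conditions, strong convexity in the control, and a pointwise convex control set satisfying the constant rank condition, such as a polyhedron, a ball or the whole space. Theorem 4.1 then shows that the adjoint system is both necessary and sufficient on an open dense part of the graph, and it computes the coderivative for weights of arbitrary sign. No convexity in the state is needed, and the data are not assumed generic.

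This result does not come from verifying the hypotheses of [21]. For our problems without control constraints, the second selection required there exists at no point (Remark 4.1). On the other hand, our assumptions on the data are stronger than those of [21], and our conclusion omits an exceptional set, so the two theorems are not comparable point by point. Examples 4.1 and 4.2 show that the exceptional set can be nonempty and that the assumption on the control set cannot be dropped.

From the scalar theory [1, 5, 18] we borrow the idea of getting uniqueness from differentiability of a value function, and nondegeneracy from a Sard theorem for the extremal flow. We apply it to the scalarization of Pascoletti and Serafini [16]. Subfamilies of the costs were used in [8, 14] to describe boundaries of Pareto sets. The main new step is to show that, near a dense set of points, the whole front is parametrized by one nondegenerate subfamily. The remaining costs then have bounded trade-offs, and this determines the Clarke tangent cone.

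Section 2 states the problem and collects auxiliary facts. Section 3 proves a pointwise coderivative formula for an abstract programming problem. Section 4 contains the main theorem, its proof and two examples.

## 2 Problem Formulation and Auxiliary Results

### 2.1 Control Problem

We seek a control $u\in L^2([0,1],\mathbb R^m)$ and a trajectory $x\in W^{1,2}([0,1],\mathbb R^n)$ which solve

$$\mathrm{Min}_{\mathbb R^s_+}\ \big(J_1(x,u,\theta),\dots,J_s(x,u,\theta)\big) \tag{1}$$

subject to

$$\dot x(t)=\varphi(t,x(t))+B(t)u(t)+T(t)\theta(t)\quad\text{a.e.},\qquad x(0)=\alpha, \tag{2}$$

$$u\in\mathcal U. \tag{3}$$

Here $\mathcal U$ is nonempty, closed and convex, $(\alpha,\theta)\in\mathbb R^n\times L^2([0,1],\mathbb R^k)$ is the parameter, and

$$J_i(x,u,\theta)=g_i(x(1))+\int_0^1L_i(t,x(t),u(t),\theta(t))\,dt .$$

Inequalities between vectors are componentwise, and $e=(1,\dots,1)$. A point $y$ of a set $K\subset\mathbb R^s$ belongs to $\mathrm{Min}_{\mathbb R^s_+}K$ if no other point of $K$ is $\le y$. For $\lambda\in\mathbb R^s$ we write $L_\lambda=\sum\lambda_iL_i$ and $g_\lambda=\sum\lambda_ig_i$.

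### 2.2 Reduction to a Parametric Optimization Problem

Put $U=L^2([0,1],\mathbb R^m)$, $\Theta=L^2([0,1],\mathbb R^k)$ and $W=\mathbb R^n\times\Theta$. Under the assumptions of Section 4, equation (2) has a unique solution $x$ for each $w=(\alpha,\theta)\in W$ and $u\in U$. We set $f_i(w,u)=J_i(x,u,\theta)$ and

$$F(w)=f(w,\mathcal U),\qquad \mathcal F(w)=\mathrm{Min}_{\mathbb R^s_+}F(w),\qquad \mathcal G=\operatorname{gph}\mathcal F. \tag{4}$$

The multifunction $\mathcal F$ is the *frontier map*. A control $u\in\mathcal U$ is *efficient* at $w$ if $f(w,u)\in\mathcal F(w)$. We also put $S(w,y)=\{u\in\mathcal U:f(w,u)=y\}$.

### 2.3 Some Facts from Variational Analysis

A vector $d$ belongs to the *Clarke tangent cone* $T_C(p;\mathcal G)$ if, for all $p_j\to p$ in $\mathcal G$ and $t_j\downarrow0$, there are $d_j\to d$ with $p_j+t_jd_j\in\mathcal G$. Its negative polar is the Clarke normal cone $N_C(p;\mathcal G)$, and

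$$D_C^*\mathcal F(p)(y^*)=\{w^*:(w^*,-y^*)\in N_C(p;\mathcal G)\}.$$

The coderivatives $\hat D^*\mathcal F$ and $D^*\mathcal F$ are defined in the same way from the Fréchet and Mordukhovich normal cones [15]. If $\mathcal G$ is locally the graph of a $C^1$ map, all three normal cones equal the annihilator of its tangent space.

We use two further facts.

**(F1)** [7, Chapters 2, 3]. A locally Lipschitz map between Euclidean spaces is differentiable almost everywhere, and its derivative vanishes almost everywhere on its zero set. It preserves null sets of each Hausdorff measure $\mathcal H^d$. If the two spaces have equal dimension, the set where the derivative is singular has a Lebesgue null image.

**(F2)** [13]. Let $P=\{u\in\mathbb R^m:b_\nu(u)\le0,\ \nu=1,\dots,N\}$ with convex $C^2$ functions $b_\nu$. The *constant rank condition* means that, for each $u\in P$ and each set $Q$ of indices active at $u$, the rank of $\{\nabla b_\nu(u')\}_{\nu\in Q}$ is constant for $u'$ near $u$. Under this condition the normal cone $N(u;P)$ is the convex cone generated by the active gradients. The condition holds if the $b_\nu$ are affine, or if the active gradients are always linearly independent.

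## 3 Sensitivity Analysis in Multi-objective Programming Problems

In this section $W$ and $U$ are Banach spaces, $\mathcal U\subset U$ is nonempty, closed and convex, and $f:W\times U\to\mathbb R^s$ is of class $C^1$. We keep the notation (4) and assume throughout:

**(H)** If $w_j\to w$, $u_j\in\mathcal U$ and $f(w_j,u_j)$ is bounded above, then there are $u\in\mathcal U$ and a subsequence along which $f(w_j,u_j)\to y\ge f(w,u)$. If $y_i=f_i(w,u)$ for some $i$, then $u_j\to u$ along this subsequence.

The cone of multipliers at $(w,u)\in W\times\mathcal U$ is

$$\Lambda(w,u)=\{\lambda\in\mathbb R^s_+:\langle\lambda,\nabla_uf(w,u)(u'-u)\rangle\ge0\ \text{ for all }u'\in\mathcal U\}.$$

The multifunction $\Lambda$ has a closed graph.

Let $\Delta$ be the unit simplex of $\mathbb R^s$. For nonempty $I\subset\{1,\dots,s\}$, let $\Delta_I$ be its face of vectors supported in $I$. Let $Y_I$ be the space of vectors supported in $I$ with zero sum, and let $\pi_I$ be the orthogonal projection onto $Y_I$. Then $\dim Y_I=|I|-1$, and $\ker\pi_I$ consists of the vectors that are constant on $I$.

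We call $I$ *critical at* $(w,u)$ if $\Lambda(w,u)\cap\Delta_I\ne\emptyset$. Let $\mathcal G_I$ be the set of $(w,y)\in\mathcal G$ such that $I$ is critical at $(w,u)$ for some $u\in S(w,y)$.

For $q\in\mathbb R^s$ we consider the scalar problem

$$\rho(w,q)=\min_{u\in\mathcal U}\ \max_i\,\big(f_i(w,u)-q_i\big). \tag{$P_{w,q}$}$$

The *active set* of a solution consists of the indices attaining the maximum.

**Proposition 3.1.**

(i) *For each $y\in F(w)$ there is $y'\in\mathcal F(w)$ with $y'\le y$. Every problem $(P_{w,q})$ has an efficient solution.*

(ii) *Let $(\bar w,\bar y)\in\mathcal G$, $w_j\to\bar w$, $u_j\in\mathcal U$ and $\limsup_j f_i(w_j,u_j)\le\bar y_i$ for all $i$. Then $f(w_j,u_j)\to\bar y$, and every subsequence of $(u_j)$ has a cluster point in $S(\bar w,\bar y)$.*

(iii) *The active set of a solution $u$ of $(P_{w,q})$ is critical at $(w,u)$. Each $\mathcal G_I$ is closed in $\mathcal G$.*

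(iv) *If $z\in\Lambda(w,u)^\perp$ and $\varepsilon>0$, there are $r\ge0$ and $u'\in\mathcal U$ with $r\nabla_uf(w,u)(u'-u)\le z+\varepsilon e$.*

*Proof.* (i) By (H), applied to a minimizing sequence, $\sum_if_i(w,\cdot)$ attains its minimum on $\{u\in\mathcal U:f(w,u)\le y\}$. Any minimizer is efficient. In the same way $(P_{w,q})$ has a solution, and an efficient control dominating it is again a solution.

(ii) Apply (H) to an arbitrary subsequence. We get $f(\bar w,u)\le y\le\bar y$, and efficiency of $\bar y$ forces equality.

(iii) Let $A$ be the active set. The convex set of vectors $(\nabla_uf_i(w,u)(u'-u))_{i\in A}$, $u'\in\mathcal U$, misses the open negative orthant, since otherwise a short step would lower the maximum. Separation gives a multiplier in $\Delta_A$. Closedness of $\mathcal G_I$ follows from (ii) and the compactness of $\Delta_I$.

(iv) The vectors $r\nabla_uf(w,u)(u'-u)+z'$ with $r\ge0$, $u'\in\mathcal U$, $z'\ge0$ form a convex cone whose dual cone is $\Lambda(w,u)$. By the bipolar theorem, $z$ lies in the closure of this cone. □

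We say that $\mathcal F$ has *bounded trade-offs around* $\bar p\in\mathcal G$ if there is $C$ such that

$$|y'-y|\le C\max_i\,(y'_i-y_i)\quad\text{for all }(w,y),(w,y')\in\mathcal G\text{ near }\bar p. \tag{5}$$

This is a locally uniform version of Geoffrion's proper efficiency [9]. It produces Clarke tangent vectors without any regularity of $\mathcal G$.

**Proposition 3.2.** *Suppose that $\mathcal F$ has bounded trade-offs around $\bar p=(\bar w,\bar y)$. If $(v,z)\in W\times\mathbb R^s$ satisfies*

$$z-\nabla_wf(\bar w,u)v\in\Lambda(\bar w,u)^\perp\quad\text{for all }u\in S(\bar p),$$

*then $(v,z)\in T_C(\bar p;\mathcal G)$.*

*Proof.* Let $p_j=(w_j,y_j)\to\bar p$ in $\mathcal G$, $t_j\downarrow0$ and $\varepsilon>0$. Choose $u_j\in S(p_j)$. Along a subsequence, $u_j\to u\in S(\bar p)$. Take $r$ and $u'$ from Proposition 3.1(iv), applied to $z-\nabla_wf(\bar w,u)v$. For large $j$ the control $u_j+rt_j(u'-u_j)$ lies in $\mathcal U$. Since $f$ is $C^1$, its cost at $w_j+t_jv$ is at most $y_j+t_j(z+2\varepsilon e)$. By Proposition 3.1(i), (ii), there are

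$$y_j'\in\mathcal F(w_j+t_jv),\qquad y_j'\le y_j+t_j(z+2\varepsilon e),\qquad y_j'\to\bar y .$$

The vector $-(v,z)$ also satisfies the hypothesis. Repeating the construction with it, from the points $(w_j+t_jv,y_j')$, we obtain along a further subsequence

$$y_j''\in\mathcal F(w_j),\qquad y_j''\le y_j'+t_j(-z+2\varepsilon e)\le y_j+4\varepsilon t_je,\qquad y_j''\to\bar y .$$

By (5), $y_j''\ge y_j-4C\varepsilon t_je$. Hence

$$-(4C+2)\varepsilon t_je\le y_j'-y_j-t_jz\le2\varepsilon t_je .$$

As $\varepsilon$ and the sequences were arbitrary, $\operatorname{dist}(p_j+t_j(v,z),\mathcal G)=o(t_j)$. □

For the main result of this section we fix linear subspaces $V(w,u)\subset\Lambda(w,u)^\perp$ depending lower semicontinuously on $(w,u)\in W\times\mathcal U$. This means that if $(w_j,u_j)\to(w,u)$, every vector of $V(w,u)$ is a limit of vectors of $V(w_j,u_j)$.

**Theorem 3.1.** *Let $\bar u$ be the unique solution of $(P_{\bar w,\bar q})$, let $A$ be its active set, and put $\bar p=(\bar w,\bar y)$ with $\bar y=f(\bar w,\bar u)$. Assume that:*

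(C1) *$\mathcal G_A$ is a neighborhood of $\bar p$ in $\mathcal G$;*

(C2) *every $\lambda\in\Lambda(\bar w,\bar u)\cap\Delta_A$ has $\lambda_i>0$ for all $i\in A$;*

(C3) *there is $C$ such that, whenever $A$ is critical at pairs $(w,u)$ and $(w',u')$ near $(\bar w,\bar u)$,*
$$\|u-u'\|\le C\big(\|w-w'\|+|\pi_A(f(w,u)-f(w',u'))|\big);$$

(C4) *$\dim V(\bar w,\bar u)\ge|A|-1$.*

*Then, near $\bar p$, the set $\mathcal G$ is the graph of a $C^1$ map defined on an open subset of $W\times Y_A$. For every $p=(w,y)\in\mathcal G$ near $\bar p$, the set $S(p)$ is a singleton $\{u\}$, and*

$$\hat D^*\mathcal F(p)(y^*)=D^*\mathcal F(p)(y^*)=D_C^*\mathcal F(p)(y^*)=\begin{cases}\{\nabla_wf(w,u)^*y^*\}&\text{if }y^*\in V(w,u)^\perp,\\ \emptyset&\text{otherwise.}\end{cases} \tag{6}$$

*Moreover, $V(w,u)^\perp\cap\mathbb R^s_+=\Lambda(w,u)$, and this cone contains a strictly positive vector.*

*Proof.* By uniqueness and Proposition 3.1(i), $\bar p\in\mathcal G$ and $S(\bar p)=\{\bar u\}$. Write $\pi=\pi_A$. By (C2) and compactness, there is $c\in(0,1]$ such that

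$$\lambda_i\ge c\quad\text{for } i\in A,\ \lambda\in\Lambda(w,u)\cap\Delta_A,\ (w,u)\text{ near }(\bar w,\bar u). \tag{7}$$

*Step 1: a Lipschitz parametrization.* Let $u_j$ solve $(P_{w_j,q_j})$, where $(w_j,q_j)\to(\bar w,\bar q)$. Comparison with $\bar u$ shows that $\limsup\rho(w_j,q_j)\le\rho(\bar w,\bar q)$. Thus (H), applied to any subsequence, yields

$$f(\bar w,u)\le y\le\bar q+\rho(\bar w,\bar q)e .$$

Hence $u=\bar u$ and $y_i=\bar y_i$ for $i\in A$. By (H), $u_j\to\bar u$.

Put $\bar\sigma=\pi\bar y=\pi\bar q$ and $q(\sigma)=\bar q+\sigma-\bar\sigma$ for $\sigma\in Y_A$. Let $(w,\sigma)$ be near $(\bar w,\bar\sigma)$, and let $u$ solve $(P_{w,q(\sigma)})$. Then $u$ is near $\bar u$, so its active set is contained in $A$. This set is critical, so it equals $A$ by (7). In particular,

$$\pi f(w,u)=\pi q(\sigma)=\sigma .$$

By (C3), the solution $u=u(w,\sigma)$ is unique and Lipschitz in $(w,\sigma)$. Being unique, it is efficient. Thus $\Phi(w,\sigma)=f(w,u(w,\sigma))$ is Lipschitz, belongs to $\mathcal F(w)$, and satisfies $\pi\Phi(w,\sigma)=\sigma$.

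Conversely, let $p=(w,y)\in\mathcal G$ be near $\bar p$. By (C1), $A$ is critical at $(w,u)$ for some $u\in S(p)$. This $u$ is near $\bar u$ by Proposition 3.1(ii), so (C3) gives $u=u(w,\pi y)$. Every element of $S(p)$ has the same cost, and therefore solves the same scalar problem. Hence $S(p)=\{u\}$. We have shown that, near $\bar p$,

$$(w,y)\in\mathcal G\iff y=\Phi(w,\pi y). \tag{8}$$

*Step 2: bounded trade-offs.* Let $(w,y),(w,y')\in\mathcal G$ be near $\bar p$, with controls $u,u'$. Put $\delta=\max_i(y_i'-y_i)$, which is nonnegative by efficiency of $y$. Take $\lambda\in\Lambda(w,u)\cap\Delta_A$. Since $f$ is $C^1$,

$$\langle\lambda,y'-y\rangle\ge-\varepsilon\|u'-u\|,$$

where $\varepsilon$ can be made arbitrarily small by shrinking the neighborhood. Together with (7), this gives

$$|y_i'-y_i|\le c^{-1}\big(\delta+\varepsilon\|u'-u\|\big)\quad\text{for } i\in A .$$

Inserting this in (C3) and taking $\varepsilon$ small, we get $\|u'-u\|\le C'\delta$. Thus (5) holds around $\bar p$, and hence around all nearby points of $\mathcal G$.

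*Step 3: smoothness.* Fix $p=(w,\Phi(w,\sigma))$ near $\bar p$, with control $u$. We omit the argument $(w,u)$. By Proposition 3.2, $(v,\nabla_wf\,v+z)\in T_C(p;\mathcal G)$ for all $v\in W$ and $z\in\Lambda^\perp$. In view of (8) and the Lipschitz continuity of $\Phi$, the following directional derivative exists:

$$\Phi'\big((w,\sigma);(v,\pi(\nabla_wf\,v+z))\big)=\nabla_wf\,v+z. \tag{9}$$

Taking $v=0$, we see that $\pi$ is injective on $\Lambda^\perp$. So $\dim\Lambda^\perp\le|A|-1$. By (C4) and lower semicontinuity, $\dim V\ge|A|-1$. Therefore $V=\Lambda^\perp$, and $\pi|_V:V\to Y_A$ is an isomorphism.

The spaces $V$ are lower semicontinuous and of constant dimension along $\mathcal G$, so they vary continuously with $p$. By (9), $\Phi$ has the Gâteaux derivative

$$(v,\eta)\mapsto\nabla_wf\,v+(\pi|_V)^{-1}(\eta-\pi\nabla_wf\,v).$$

This derivative is continuous in operator norm, so $\Phi$ is $C^1$. By (8), $\mathcal G$ is locally the graph of $(w,\sigma)\mapsto\Phi(w,\sigma)-\sigma\in\ker\pi$. Its tangent space at $p$ is $\{(v,\nabla_wf\,v+z):v\in W,\ z\in V\}$. Taking the annihilator gives (6).

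*Step 4: nonnegative weights.* Let $y^*\in V^\perp\cap\mathbb R^s_+$, $u'\in\mathcal U$ and $z=\nabla_uf\,(u'-u)$. By Proposition 3.1, there are $y_t\in\mathcal F(w)$ with $y_t\le y+tz+o(t)$ and $y_t\to y$ as $t\downarrow0$. By (5), the quotients $(y_t-y)/t$ are bounded. Any cluster point $z'$ lies in $V$ and satisfies $z'\le z$. Hence $\langle y^*,z\rangle\ge\langle y^*,z'\rangle=0$, that is, $y^*\in\Lambda$. The inclusion $\Lambda\subset V^\perp\cap\mathbb R^s_+$ is clear.

Finally, (5) passes to tangent vectors, so $V$ contains no nonzero vector $z\le0$. By Stiemke's theorem of the alternative, $V^\perp$ contains a strictly positive vector. □

**Example 3.1.** Condition (C1) cannot be omitted. Let $W=\mathcal U=\mathbb R$, $f(w,u)=((u-w)^2,(u-1)^2)$, $\bar w=0$ and $\bar q=(0,2)$. Then $\bar u=0$ and $A=\{1\}$, and (C2)–(C4) hold with $V=\{0\}$. Near $\bar p$ the set $\mathcal G$ is the surface with boundary $\{(w,f(w,u)):u\ge w\}$. Its Clarke normal cone at $\bar p$ is not a subspace, so (6) fails.

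## 4 Sensitivity Analysis in Multi-objective Optimal Control Problems

We return to problem (1)–(3) and impose the following assumptions, for all $t\in[0,1]$.

**(A1)** The functions $g_i$, $\varphi(t,\cdot)$ and $L_i(t,\cdot,\cdot,\cdot)$ are of class $C^2$, and $\varphi$, $L_i$ are measurable in $t$. The functions $\varphi(\cdot,0)$ and $\nabla L_i(\cdot,0,0,0)$ are square integrable, and $L_i(\cdot,0,0,0)$ is integrable. For each $M>0$, the derivatives $\varphi_x$, $\varphi_{xx}$ and $\nabla^2L_i(t,x,u,v)$ are bounded for $|x|\le M$, uniformly in the other variables.

**(A2)** The matrices $B$ and $T$ are measurable and bounded, and $\langle x,\varphi(t,x)\rangle\le c_0(t)(1+|x|^2)$ with $c_0$ integrable.

**(A3)** There is $\gamma>0$ such that $\nabla^2_{uu}L_i\ge\gamma\,\mathrm{Id}$ for all $i$. The function $g_1$ is bounded below, and $L_1(t,x,u,v)\ge\gamma_1|u|^2-c_0(t)-\gamma_2|v|^2$ with $\gamma_1,\gamma_2>0$.

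**(A4)** $\mathcal U=\{u\in U:u(t)\in P\text{ a.e.}\}$, where $P$ is a nonempty set as in (F2) satisfying the constant rank condition. The case $P=\mathbb R^m$ is allowed.

Given an admissible pair $(x,u)$ at $w=(\alpha,\theta)$ and $y^*\in\mathbb R^s$, let $\psi\in W^{1,2}([0,1],\mathbb R^n)$ solve

$$-\dot\psi(t)=\varphi_x(t,x(t))^T\psi(t)+\nabla_xL_{y^*}[t],\qquad\psi(1)=\nabla g_{y^*}(x(1)), \tag{10}$$

where $[t]$ stands for $(t,x(t),u(t),\theta(t))$. Put

$$u^*(t)=-\nabla_uL_{y^*}[t]-B(t)^T\psi(t).$$

**Theorem 4.1.** *Suppose that (A1)–(A4) hold. Then $\operatorname{gph}\mathcal F$ has a relatively open dense subset $\mathcal R$ such that the following holds at every $(w,y)\in\mathcal R$.*

(i) *Exactly one admissible pair $(x,u)$ at $w$ has cost $y$. Near $(w,y)$, the set $\operatorname{gph}\mathcal F$ is a $C^1$ submanifold of $W\times\mathbb R^s$, and the Fréchet, Mordukhovich and Clarke coderivatives of $\mathcal F$ coincide.*

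(ii) *For every $y^*\in\mathbb R^s$, one has $(\alpha^*,\theta^*)\in D_C^*\mathcal F(w,y)(y^*)$ if and only if*

$$\alpha^*=\psi(0),\qquad\theta^*(t)=\nabla_vL_{y^*}[t]+T(t)^T\psi(t)\quad\text{a.e.}, \tag{11}$$

$$u^*(t)\in\operatorname{span}N(u(t);P)\quad\text{a.e.} \tag{12}$$

(iii) *For $y^*\in\mathbb R^s_+$, condition (12) is equivalent to $u^*\in N(u;\mathcal U)$. It holds for at least one $y^*\in\operatorname{int}\mathbb R^s_+$.*

*Moreover, for every $\theta\in\Theta$, the set $\{(\alpha,y):((\alpha,\theta),y)\in\operatorname{gph}\mathcal F\setminus\mathcal R\}$ has $\mathcal H^{n+s-1}$-measure zero.*

Conditions (10), (11) and $u^*\in N(u;\mathcal U)$ are those of [21, Theorem 4.1], whose adjoint arc is $-\psi$. Taking $P=\mathbb R^m$ gives the counterpart of [21, Corollary 4.1].

**Corollary 4.1.** *Suppose that (A1)–(A3) hold and $\mathcal U=U$. On a relatively open dense subset of $\operatorname{gph}\mathcal F$, and for every $y^*\in\mathbb R^s$, the coderivative $D_C^*\mathcal F(w,y)(y^*)$ consists of the pair (11) if $u^*=0$, and is empty otherwise.*

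The proof of Theorem 4.1 needs five lemmas, in which (A1)–(A4) are assumed. Below, $C$ denotes a constant and $\beta$ a nonnegative square integrable function. Both may change from line to line.

**Lemma 4.1.** *The map $f$ is of class $C^1$ and satisfies (H). For $y^*\in\mathbb R^s$, the vector $\nabla_wf(w,u)^*y^*$ is the pair (11), and $\nabla_uf(w,u)^*y^*=-u^*$.*

*Proof.* By (A2), along a solution of (2),

$$\tfrac{d}{dt}(1+|x|^2)\le(2c_0+|Bu+T\theta|)(1+|x|^2).$$

So $x$ exists on $[0,1]$, and it is bounded in $W^{1,2}$ when $(w,u)$ is bounded. The implicit function theorem, applied to the integral form of (2), shows that $x$ is a $C^1$ function of $(w,u)$ with values in $C([0,1],\mathbb R^n)$. Since $\nabla L_i$ is Lipschitz for $|x|\le M$, the map $f$ is $C^1$. Multiplying the linearized state equation by $\psi$ and integrating by parts gives the stated gradients.

Let $(w_j,u_j)$ be as in (H). By (A3), $(u_j)$ is bounded, and hence so is $f(w_j,u_j)$. Along a subsequence, $f(w_j,u_j)$ converges and $u_j\rightharpoonup u\in\mathcal U$. By the Arzelà–Ascoli theorem and uniqueness for (2), $x_j\to x$ uniformly. Strong convexity gives

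$$L_i(t,x_j,u_j,\theta_j)\ge L_i(t,x_j,u,\theta_j)+\langle\nabla_uL_i(t,x_j,u,\theta_j),u_j-u\rangle+\tfrac\gamma2|u_j-u|^2 .$$

The gradient on the right converges strongly in $L^2$. Integrating, we obtain

$$f_i(w_j,u_j)\ge f_i(w,u)+\tfrac\gamma2\|u_j-u\|^2+o(1)\quad\text{for all } i. \tag{13}$$

This proves (H). □

For $u\in\mathcal U$ put

$$U_0(u)=\{h\in U:h(t)\in N(u(t);P)^\perp\text{ a.e.}\},\qquad V(w,u)=\nabla_uf(w,u)\,U_0(u).$$

**Lemma 4.2.** *The spaces $V(w,u)$ are contained in $\Lambda(w,u)^\perp$ and depend lower semicontinuously on $(w,u)$. Moreover, $y^*\in V(w,u)^\perp$ if and only if (12) holds.*

*Proof.* For $u\in P$, let $\Pi(u)$ be the orthogonal projection onto $N(u;P)^\perp$. By (F2), this space is the common kernel of the active gradients, and $\Pi$ is a Borel map.

By Lemma 4.1, $y^*\perp V(w,u)$ means $u^*\perp U_0(u)$. This is equivalent to $\Pi(u(t))u^*(t)=0$ a.e., which is (12). If $y^*\in\Lambda(w,u)$, then $u^*\in N(u;\mathcal U)$, that is, $u^*(t)\in N(u(t);P)$ a.e. Hence $V\subset\Lambda^\perp$.

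Let $u_j\to u$ in $P$. For large $j$, the indices active at $u_j$ are active at $u$. By the constant rank condition, the common kernel of the gradients with indices active at $u$ varies continuously near $u$. Therefore $\Pi(u_j)h\to h$ for each $h\in N(u;P)^\perp$.

Now let $u_j\to u$ in $\mathcal U$ and $h\in U_0(u)$. Dominated convergence, along subsequences converging a.e., shows that the functions $\Pi(u_j(\cdot))h(\cdot)\in U_0(u_j)$ tend to $h$ in $U$. This gives lower semicontinuity. □

For $\omega=(x,\psi,\lambda)\in\mathbb R^n\times\mathbb R^n\times\Delta$ and $v\in\mathbb R^k$, let $\kappa(t,\omega,v)$ be the unique minimizer over $P$ of

$$u\mapsto H(t,\omega,u,v)=L_\lambda(t,x,u,v)+\langle\psi,B(t)u\rangle .$$

It is measurable in $t$. The second assertion of the next lemma is a known property of parametric programs, see [17]; we include the short proof.

**Lemma 4.3.** *For $\omega,\omega'$ in a bounded set, we have $|\kappa(t,\omega,v)|\le\beta(t)+C|v|$ and*

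$$|\kappa(t,\omega,v)-\kappa(t,\omega',v')|\le(\beta(t)+C|v|)\,|\omega-\omega'|+C|v-v'|. \tag{14}$$

*For fixed $t$, each point $(\bar\omega,\bar v)$ has a neighborhood on which $\kappa(t,\cdot,\cdot)$ is a continuous selection of finitely many $C^1$ maps.*

*Proof.* Fix $u_0\in P$, and let $\kappa,\kappa'$ be the two minimizers in (14). Their variational inequalities and (A3) give

$$\gamma|\kappa-u_0|\le|\nabla_uH(t,\omega,u_0,v)|,\qquad\gamma|\kappa-\kappa'|\le|\nabla_uH(t,\omega,\kappa,v)-\nabla_uH(t,\omega',\kappa,v')| .$$

Both estimates now follow from (A1) and (A2).

By (F2) and Carathéodory's theorem, at each $(\omega,v)$ there is a set $Q$ of indices with linearly independent gradients $\nabla b_\nu(\kappa)$, and there are $\mu_\nu\ge0$, such that

$$\nabla_uH(t,\omega,\kappa,v)+\sum_{\nu\in Q}\mu_\nu\nabla b_\nu(\kappa)=0,\qquad b_\nu(\kappa)=0\quad(\nu\in Q). \tag{15}$$

It suffices to consider sets $Q$ occurring arbitrarily close to $(\bar\omega,\bar v)$. The indices of such a set are active at $\bar\kappa=\kappa(t,\bar\omega,\bar v)$. Their gradients are independent at $\bar\kappa$ by the constant rank condition. So the corresponding $\mu$ converge to a unique $\bar\mu\ge0$ as $(\omega,v)\to(\bar\omega,\bar v)$.

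The Hessian of $H+\sum\bar\mu_\nu b_\nu$ in $u$ is positive definite. Hence the Jacobian of (15) in $(\kappa,\mu)$ is nonsingular at $(\bar\kappa,\bar\mu)$. The implicit function theorem gives a $C^1$ map $\kappa_Q$ which agrees with $\kappa$ at all nearby points where $Q$ occurs. □

For $\zeta=(\lambda,\xi)\in\Delta\times\mathbb R^n$ and $\theta\in\Theta$, consider the extremal system

$$\dot\omega=G\big(t,\omega,\kappa(t,\omega,\theta(t)),\theta(t)\big),\qquad\omega(1)=(\xi,\nabla g_\lambda(\xi),\lambda), \tag{16}$$

where

$$G(t,\omega,u,v)=\big(\varphi(t,x)+B(t)u+T(t)v,\ -\varphi_x(t,x)^T\psi-\nabla_xL_\lambda(t,x,u,v),\ 0\big).$$

On bounded sets of $\omega$, the right side of (16) satisfies an estimate of the form (14). Thus Cauchy problems for this equation have at most one solution. By Gronwall's lemma, the set $\mathcal D$ of pairs $(\zeta,\theta)$ for which (16) has a solution $\omega(\cdot\,;\zeta,\theta)$ on $[0,1]$ is relatively open. Define

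$$a(\zeta,\theta)=x(0),\qquad\mathbf u(t;\zeta,\theta)=\kappa(t,\omega(t;\zeta,\theta),\theta(t)).$$

The maps $\omega$, $a$ and $\mathbf u$ are locally Lipschitz on $\mathcal D$, with values in the continuous functions, in $\mathbb R^n$ and in $U$, respectively. By Lemma 4.1,

$$\lambda\in\Lambda(\alpha,\theta,u)\cap\Delta\ \Longrightarrow\ (\alpha,u)=(a,\mathbf u)(\zeta,\theta)\ \text{ with }\zeta=(\lambda,x(1)). \tag{17}$$

Fix $\bar\theta\in\Theta$. Put $Z_I=\{\zeta\in\Delta_I\times\mathbb R^n:(\zeta,\bar\theta)\in\mathcal D\}$, and let $Z_I^\circ$ be the subset where $\lambda_i>0$ for all $i\in I$. The set $Z_I^\circ$ is open in an affine space parallel to $Y_I\times\mathbb R^n$. We use the Lebesgue measure of this space.

**Lemma 4.4.** *For almost every $\bar\zeta\in Z_I^\circ$ there is a linear map*

$$D=(D_a,D_u):Y_I\times\mathbb R^n\to\mathbb R^n\times U_0(\mathbf u(\bar\zeta,\bar\theta))$$

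*such that, as $\zeta,\zeta'\to\bar\zeta$ in $Z_I^\circ$ and $\theta\to\bar\theta$,*

$$(a,\mathbf u)(\zeta,\theta)-(a,\mathbf u)(\zeta',\theta)=D(\zeta-\zeta')+o(|\zeta-\zeta'|). \tag{18}$$

*Proof. Step 1: choice of $\bar\zeta$.* Fix $t$. By (F1), the maps $\omega(t;\cdot,\bar\theta)$ and $\mathbf u(t;\cdot,\bar\theta)$ are differentiable at almost every $\bar\zeta$. Call their derivatives $D_\omega(t)$ and $D_u(t)$, and put $\bar\omega(t)=\omega(t;\bar\zeta,\bar\theta)$. We claim that for almost every $\bar\zeta$ and all $\eta$,

$$\frac{\kappa(t,\omega+\tau D_\omega(t)\eta,v)-\kappa(t,\omega,v)}{\tau}\to D_u(t)\eta \tag{19}$$

as $\tau\downarrow0$, $v\to\bar\theta(t)$ and $\omega\to\bar\omega(t)$ with $\lambda\in\Delta_I$.

The claim is local, so we may use one finite family $\{\kappa_Q\}$ from Lemma 4.3. Apply (F1) to the maps

$$\zeta\mapsto\mathbf u(t;\zeta,\bar\theta)-\kappa_Q(\omega(t;\zeta,\bar\theta),\bar\theta(t)).$$

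For almost every $\bar\zeta$, we obtain

$$\partial_\omega\kappa_Q(\bar\omega(t),\bar\theta(t))\,D_\omega(t)=D_u(t)$$

for every $Q$ such that $\kappa_Q=\kappa$ at $(\bar\omega(t),\bar\theta(t))$. The other maps $\kappa_Q$ differ from $\kappa$ throughout a neighborhood of that point. Along the segment in (19), the derivative of $\kappa$ therefore equals, almost everywhere, one of the vectors $\partial_\omega\kappa_Q\,D_\omega(t)\eta$ with $Q$ of the first kind. These vectors tend uniformly to $D_u(t)\eta$, which proves the claim.

All maps involved are measurable in $t$ and continuous in the other variables. Differentiability and (19) can thus be tested on countable sets, and they define a measurable set of pairs $(t,\bar\zeta)$. By Fubini's theorem, for almost every $\bar\zeta$ they hold for almost every $t$. Fix such a $\bar\zeta$.

By (14), $|D_u(t)|\le\beta(t)$. If $b_\nu$ is active at $\mathbf u(t;\bar\zeta,\bar\theta)$, then $b_\nu(\mathbf u(t;\cdot,\bar\theta))$ has a maximum at $\bar\zeta$. Hence $D_u\eta\in U_0(\mathbf u(\bar\zeta,\bar\theta))$.

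*Step 2: difference quotients.* Let $\zeta_j,\zeta_j'\to\bar\zeta$ with $\tau_j=|\zeta_j-\zeta_j'|>0$, and let $\theta_j\to\bar\theta$. It suffices to verify (18) along a subsequence. We may therefore assume that $(\zeta_j-\zeta_j')/\tau_j\to\eta$, and that $\theta_j\to\bar\theta$ a.e. with a square integrable majorant. Put

$$\delta\omega_j=\frac{\omega(\cdot\,;\zeta_j,\theta_j)-\omega(\cdot\,;\zeta_j',\theta_j)}{\tau_j},\qquad\delta u_j=\frac{\mathbf u(\cdot\,;\zeta_j,\theta_j)-\mathbf u(\cdot\,;\zeta_j',\theta_j)}{\tau_j}.$$

Then $|\delta\omega_j|\le C$ and $|\delta u_j|\le\beta$. On the segments joining the two extremals we have $|G_\omega|\le\beta$ and $|G_u|\le C$. The mean value formula and dominated convergence give, uniformly in $t$,

$$\delta\omega_j(t)=\Gamma\eta-\int_t^1\big(\bar G_\omega\,\delta\omega_j+\bar G_u\,\delta u_j\big)\,dt'+o(1). \tag{20}$$

Here the bars denote evaluation along the reference extremal, and $\Gamma$ is the derivative at $\bar\zeta$ of the terminal value in (16).

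Apply (20) to the particular sequences $\bar\zeta+\eta/j$, $\bar\zeta$ and $\bar\theta$. In the limit,

$$D_\omega(t)\eta=\Gamma\eta-\int_t^1\big(\bar G_\omega D_\omega\eta+\bar G_uD_u\eta\big)\,dt'\quad\text{a.e.} \tag{21}$$

We use the right side, which is linear in $\eta$, to define $D_\omega(t)\eta$ for every $t$.

Return to the general sequences and put $r_j=|\delta\omega_j-D_\omega\eta|$. By (14) and (19),

$$|\delta u_j-D_u\eta|\le\beta r_j+\varepsilon_j,$$

where $\varepsilon_j\to0$ a.e. Since the left side is at most $2\beta$, we may take $\varepsilon_j\le2\beta$, so that $\varepsilon_j\to0$ in $L^2$. Subtracting (21) from (20) yields

$$r_j(t)\le\int_t^1\beta r_j\,dt'+o(1).$$

By Gronwall's lemma, $r_j\to0$ uniformly. Hence $\delta u_j\to D_u\eta$ in $U$. This proves (18), with $D_a\eta$ the $x$-component of $D_\omega(0)\eta$. □

**Lemma 4.5.** *For each $\bar\theta\in\Theta$, the function $\rho(\alpha,q):=\rho((\alpha,\bar\theta),q)$ is locally Lipschitz. There is a Lebesgue null set $\mathcal N\subset\mathbb R^n\times\mathbb R^s$, invariant under the translations $q\mapsto q+te$, with the following property. If $(\bar\alpha,\bar q)\notin\mathcal N$ and $\bar w=(\bar\alpha,\bar\theta)$, then $(P_{\bar w,\bar q})$ has a unique solution, and (C2)–(C4) hold for it.*

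*Proof.* For bounded $(\alpha,q)$, the solutions of the scalar problems are bounded in $U$ by (A3). By Lemma 4.1, $\nabla_\alpha f$ is bounded on bounded sets. Hence $\rho$ is locally Lipschitz.

*Step 1: the set $\mathcal N$.* Define

$$\Psi_I(\zeta,\theta)=\big(a(\zeta,\theta),\ \pi_If(a(\zeta,\theta),\theta,\mathbf u(\zeta,\theta))\big)\in\mathbb R^n\times Y_I .$$

Call $\zeta\in Z_I$ *regular* if it lies in $Z_I^\circ$, the conclusion of Lemma 4.4 holds at $\zeta$, and the derivative of $\Psi_I(\cdot,\bar\theta)$ at $\zeta$ is invertible. The domain and the target of $\Psi_I(\cdot,\bar\theta)$ both have dimension $n+|I|-1$. By (F1) and Lemma 4.4, the image $\mathcal N_I$ of the nonregular points is null.

Let $\mathcal N$ consist of the points $(\alpha,q)$ at which $\rho$ is not differentiable, or at which $(\alpha,\pi_Iq)\in\mathcal N_I$ for some $I$. This set is null. It is invariant because $\pi_Ie=0$ and $\rho(\alpha,q+te)=\rho(\alpha,q)-t$. Fix $(\bar\alpha,\bar q)\notin\mathcal N$.

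*Step 2: uniqueness.* Write $\bar\rho=\rho(\bar\alpha,\bar q)$ and $\nabla\rho(\bar\alpha,\bar q)=(a^*,-\mu)$. Monotonicity of $\rho$ in $q$ and the identity above give $\mu\in\Delta$. Let $u$ be any solution. The function

$$(\alpha,u')\mapsto\rho\big(\alpha,\ \bar q+f(\alpha,\bar\theta,u')-f(\bar w,u)\big)$$

is at most $\bar\rho$ on $\mathbb R^n\times\mathcal U$, as one sees by using $u'$ as a competitor. It equals $\bar\rho$ at $(\bar\alpha,u)$. The first-order conditions at this maximum are

$$\mu\in\Lambda(\bar w,u),\qquad\nabla_\alpha f(\bar w,u)^*\mu=a^* .$$

By Lemma 4.1, $u$ is generated by the solution of the differential equation in (16) with $\omega(0)=(\bar\alpha,a^*,\mu)$. This initial value does not depend on $u$, so the solution is unique. Denote it by $\bar u$, its state by $\bar x$ and its active set by $A$.

*Step 3: (C2) and (C3).* Let $\lambda\in\Lambda(\bar w,\bar u)\cap\Delta_A$. By (17), the point $\zeta=(\lambda,\bar x(1))$ lies in $Z_A$ and satisfies $\Psi_A(\zeta,\bar\theta)=(\bar\alpha,\pi_A\bar q)$. So it is regular, which gives (C2). A regular point is isolated in its fiber, and $\Lambda(\bar w,\bar u)\cap\Delta_A$ is convex and nonempty. This set is therefore a singleton $\{\bar\lambda\}$. Put $\bar\zeta=(\bar\lambda,\bar x(1))$.

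Let $A$ be critical at pairs $(w,u)$ and $(w',u')$ near $(\bar w,\bar u)$. Their multipliers in $\Delta_A$ are near $\bar\lambda$, because $\Lambda$ has a closed graph. By (17), the pairs come from points $(\zeta,\theta)$ and $(\zeta',\theta')$ near $(\bar\zeta,\bar\theta)$. Since $f$ is $C^1$, the expansion (18) carries over to $\Psi_A$, with an invertible derivative. Hence

$$|\zeta-\zeta'|\le C|\Psi_A(\zeta,\theta)-\Psi_A(\zeta',\theta)|\le C\big(|\Psi_A(\zeta,\theta)-\Psi_A(\zeta',\theta')|+\|\theta-\theta'\|\big).$$

As $\mathbf u$ is locally Lipschitz, (C3) follows.

*Step 4: (C4).* Given $\sigma\in Y_A$, choose $\eta$ which the derivative of $\Psi_A(\cdot,\bar\theta)$ at $\bar\zeta$ maps to $(0,\sigma)$. Then $D_a\eta=0$ and $\pi_A\nabla_uf(\bar w,\bar u)D_u\eta=\sigma$, where $D_u\eta\in U_0(\bar u)$. Thus $\pi_AV(\bar w,\bar u)=Y_A$, which gives (C4). □

**Proof of Theorem 4.1.** By Lemmas 4.1 and 4.2, we are in the setting of Section 3. Let $\mathcal R$ be the union of all relatively open subsets of $\mathcal G$ furnished by Theorem 3.1, as $(\bar w,\bar q)$ ranges over the points satisfying its hypotheses. Assertions (i)–(iii) hold on $\mathcal R$ by that theorem and the same two lemmas.

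We next prove density. Let $\mathcal G^0$ be obtained from $\mathcal G$ by deleting the relative boundaries of the finitely many sets $\mathcal G_I$. These sets are closed in $\mathcal G$, so their boundaries are closed and nowhere dense. Hence $\mathcal G^0$ is open and dense in $\mathcal G$. If $p\in\mathcal G^0\cap\mathcal G_I$, then $\mathcal G_I$ is a neighborhood of $p$ in $\mathcal G$.

Fix $p^0=((\alpha^0,\bar\theta),y^0)\in\mathcal G^0$, and take $\mathcal N$ from Lemma 4.5. Choose $(\alpha_j,q_j)\to(\alpha^0,y^0)$ outside $\mathcal N$. Put $w_j=(\alpha_j,\bar\theta)$, let $u_j$ solve $(P_{w_j,q_j})$, and set $p_j=(w_j,f(w_j,u_j))\in\mathcal G$. We have

$$f(w_j,u_j)\le q_j+\rho(\alpha_j,q_j)e,\qquad\rho(\alpha_j,q_j)\to\rho(\alpha^0,y^0)=0 .$$

By Proposition 3.1(ii), $p_j\to p^0$. So $p_j\in\mathcal G^0$ for large $j$. The active set of $u_j$ is critical, and therefore (C1) holds at $p_j$. Lemma 4.5 supplies the other hypotheses of Theorem 3.1. Thus $p_j\in\mathcal R$, and $\mathcal R$ is dense.

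Finally, fix $\bar\theta$ and let $y\in\mathcal F(\alpha,\bar\theta)$. Then $\rho(\alpha,y)=0$, and each control with cost $y$ solves the scalar problem for $q=y$, with active set $A=\{1,\dots,s\}$. In particular $\mathcal G_A=\mathcal G$, so (C1) is automatic for this $A$. Consequently $((\alpha,\bar\theta),y)\in\mathcal R$ unless $(\alpha,y)\in\mathcal N\cap\{\rho=0\}$.

The last set is the image of $\mathcal N\cap\{q_s=0\}$ under the locally Lipschitz map $(\alpha,q)\mapsto(\alpha,q+\rho(\alpha,q)e)$. By the invariance of $\mathcal N$, the set $\mathcal N\cap\{q_s=0\}$ is $\mathcal H^{n+s-1}$-null. So is its image, by (F1). □

**Remark 4.1.** Assume (A1)–(A3) and $\mathcal U=U$, and let $\bar u$ be efficient at $\bar w$ with cost $\bar y$. The second selection hypothesis of [21] implies that each $y\in F(\bar w)$ near $\bar y$ is the cost of some $u$ with $\|u-\bar u\|\le C|y-\bar y|$. This is never the case.

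Indeed, take $\lambda\in\Lambda(\bar w,\bar u)\cap\Delta$. Then $\nabla_uf(\bar w,\bar u)^*\lambda=0$, so the hypothesis would give $\langle\lambda,y-\bar y\rangle=o(|y-\bar y|)$ on $F(\bar w)$. Let $h_j\rightharpoonup0$ with $\|h_j\|=1$, and fix a small $\varepsilon>0$. By (13), and by the analogous upper bound coming from (A1), all components of $f(\bar w,\bar u+\varepsilon h_j)-\bar y$ lie in $[\gamma\varepsilon^2/4,\,C\varepsilon^2]$ for large $j$. Letting $\varepsilon\downarrow0$ gives a contradiction.

Our first example has fronts of dimension less than $s-1$ and a nonempty exceptional set.

**Example 4.1.** Let $n=m=k=1$, $\mathcal U=U$, $\dot x=u+\theta$ and

$$J_i=x(1)^2+\int_0^1(u-a_i)^2dt,\qquad(a_1,a_2,a_3)=(-1,0,1).$$

Put $b=\alpha+\int_0^1\theta\,dt$. The efficient controls are the constants $u=(r-b)/2$ with $r\in[-1,1]$. Since $y_1-y_3=4u$, the graph of $\mathcal F$ is a smooth manifold with boundary, and each front is a curve in $\mathbb R^3$. The measure assertion of Theorem 4.1 is therefore void here, but the density assertion is not.

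For $|r|<1$, the coderivative is nonempty exactly when $\sum_iy_i^*(r-a_i)=0$. It then consists of the pair $\alpha^*=(r+b)\sum_iy_i^*$, $\theta^*(t)\equiv\alpha^*$, in agreement with (10)–(12). For $|r|=1$, the Clarke normal cone is not a subspace, so assertion (ii) fails.

The second example shows that (A4) cannot be replaced by convexity and compactness of $P$. Nor can it be replaced by the epi-Lipschitz property used in [21].

**Example 4.2.** Let $(r_j)_{j\ge1}$ be dense in $[-1,1]$. Put $\varepsilon_j=2^{-j}/10$, $\delta_j=\varepsilon_j^2/2$ and $z_j=(\varepsilon_j,\varepsilon_jr_j,\delta_j)$. The set

$$K=\Big\{c(\xi)=\sum_j\xi_jz_j:\ 0\le\xi_j\le1\Big\}\subset\mathbb R^3$$

is compact and convex. It has nonempty interior, because the $z_j$ span $\mathbb R^3$. Take $n=1$, $m=3$, $s=2$, $T=0$ and

$$\dot x=u_1,\qquad J_{1,2}=g(x(1))+\int_0^1\Big(\tfrac12|u|^2+u_2\pm u_3\Big)dt,$$

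where $g$ is smooth and bounded, with $g(x)=-3x^2$ for $|x|\le1$. Assumptions (A1)–(A3) hold. Let $\mathcal U$ be either

$$\{u:u(t)\in K\text{ a.e.}\}\qquad\text{or}\qquad\Big\{u:\int_0^1u\,dt\in K\Big\}.$$

The second set is convex with nonempty interior, and hence epi-Lipschitzian. We claim that in both cases

$$D_C^*\mathcal F(w,y)(y^*)=\mathbb R\times\{0\}\quad\text{for all }(w,y)\in\mathcal G\text{ with }|\alpha|<\tfrac1{20}\text{ and all }y^*\in\mathbb R^2. \tag{22}$$

The adjoint system gives at most one pair $(\alpha^*,\theta^*)$ for each control. So the formula fails throughout this open part of the graph.

To prove (22), let $|\alpha|\le1/20$. Replacing a control by its mean shows that efficient controls are constants $c=c(\xi)\in K$. Their costs are

$$y_{1,2}=M(c)\pm c_3,\qquad M(c)=\tfrac12|c|^2+c_2-3(\alpha+c_1)^2 .$$

As a function of $\xi_j=t$ alone, $M$ is a quadratic polynomial $M_j(t)$ with leading coefficient $-\gamma_j$, where $\gamma_j=3\varepsilon_j^2-|z_j|^2/2>2\delta_j$. For $0<t<1$,

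$$\frac{M_j(t)-M_j(0)}{t}+\frac{M_j(t)-M_j(1)}{1-t}=\gamma_j .$$

One of the two quotients thus exceeds $\delta_j$, and the corresponding endpoint lowers both costs. Hence efficiency forces $\xi\in\{0,1\}^{\mathbb N}$. On such sequences, $y_1-y_2=\frac1{100}\sum_j\xi_j4^{-j}$ determines $\xi$ and ranges over a Cantor set.

The derivatives of the two costs along $z_j$ are $\varepsilon_j\beta_j+\delta_j(c_3\pm1)$, where

$$\beta_j=r_j(1+c_2)-6\alpha-5c_1 .$$

Efficiency therefore also implies

$$\xi_j=1\Rightarrow\beta_j\le\varepsilon_j,\qquad\xi_j=0\Rightarrow\beta_j\ge-\varepsilon_j. \tag{23}$$

The threshold $(6\alpha+5c_1)/(1+c_2)$ lies in $(-1,1)$. A fixed $\xi$ cannot satisfy (23) for two values $\alpha<\alpha'$. Indeed, choose $j$ large with $r_j$ close to the midpoint of the two thresholds. Then (23) would force both $\xi_j=0$ and $\xi_j=1$.

Let $\Sigma$ be the compact set of points $(\alpha,y)$ arising from $|\alpha|\le1/20$ and from sequences $\xi\in\{0,1\}^{\mathbb N}$ satisfying (23). We have shown that $y_1-y_2$ maps $\Sigma$ injectively into a Cantor set. So every continuous curve in $\Sigma$ is constant.

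Since $\theta$ does not enter the problem, $\mathcal G$ is the product of $\Theta$ and a set $\mathcal G'\subset\mathbb R^3$. The part of $\mathcal G'$ with $|\alpha|\le1/20$ lies in $\Sigma$. Suppose that $0\ne d\in T_C(p;\mathcal G')$ at a point $p$ with $|\alpha|<1/20$. For all $p'\in\mathcal G'$ near $p$ and all small $t>0$, some point of $\mathcal G'$ lies within $t|d|/2$ of $p'+td$.

Fix a small $\tau>0$. Starting from $p$, make $N$ such steps with $t=\tau/N$, and interpolate linearly. These curves are uniformly Lipschitz on $[0,\tau]$. As $N\to\infty$, a subsequence converges to a curve in $\Sigma$ whose endpoints are at least $\tau|d|/2$ apart. This is impossible. Hence $T_C(p;\mathcal G')=\{0\}$, which proves (22).
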